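# Quasi-Polynomial Bounds on the Regularity Obtainable by Perturbing a Nonlinear Program

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The removal of degeneracy by a small change of data goes back to Charnes [3]. Its nonlinear counterpart, a consequence of Sard's theorem, is that almost every shift of the right hand sides of sufficiently smooth constraints makes the active gradients linearly independent at every feasible point (see Spingarn and Rockafellar [14]). This regularity is Assumption 1 of Mukai and Polak [12], who add squared slack variables and show that Fletcher's penalty function [7] is then exact for all sufficiently large penalty coefficients. Later analyses by Goyens, Eftekhari and Boumal [8] and by Ding and Wright [4] show that the relevant constants depend on *how* independent the gradients are. Thus genericity is useful in large problems only if a small perturbation can give a reasonable margin of independence.

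Sometimes it can: Orden's perturbation of the transportation problem [13] has an inverse polynomial margin. The general results are much weaker. The lexicographic perturbation uses exponentially small numbers (see Megiddo and Chandrasekaran [11]). The quantitative transversality theorems of Yomdin [15] and Donaldson [5] are designed for a fixed dimension, and rest on coverings whose size is exponential in it. Hatano [9] computes the distance to irregularity at a given point, whereas we need one perturbation that serves all points at once.

In this paper we show that the best obtainable margin is, in the worst case, quasi-polynomial. We allow any perturbation that is small in value and first derivative.

* For a classical polytope with $n$ variables and fewer than $2n$ constraints, **every** perturbation of size at most a constant times $n^{-2}$ leaves a margin of $n^{-\Omega(\log n)}$. If the perturbed constraints are regular, then for some linear cost the penalty function of [12] needs a coefficient $n^{\Omega(\log n)}$, even at points that are almost feasible.
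* Every system of $p$ constraints with first and second derivatives bounded by one has a perturbation of size $\delta$ whose margin is at least $\exp(-C\log^5(2np/\delta))$. This perturbation is nonlinear, and its second derivatives may be large. Shifts of the right hand sides can be limited to a margin of $2^{-\Omega(\sqrt n)}$.

We know of no earlier superpolynomial obstruction valid for all perturbations, and of no earlier general guarantee that is subexponential in the dimension.

The proofs use three known ideas: (i) the differencing method of Karmarkar and Karp [10], which we show tolerates data that move while it runs; (ii) the Lovász local lemma [1], used to reach general position by Boissonnat, Dyer and Ghosh [2]; and (iii) the removal of ties in logarithmically many rounds, as in Fenner, Gurjar and Thierauf [6].

## 2. Slack Variables and the Modulus of Regularity

We study the problem

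$$\min\{f(x)\mid h(x)\le 0\},\qquad h:\mathbb R^n\to\mathbb R^p. \tag{1}$$

Norms are Euclidean or operator norms unless marked otherwise. The letter $C$ denotes absolute constants, which may change from line to line.

As in [12], let $z=(x,y)$, $\bar f(z)=f(x)$ and $\bar g^j(z)=h^j(x)+(y^j)^2$. Let $J=[\,Dh,\ 2\operatorname{diag}y\,]$ be the Jacobian of $\bar g$, and let $\mathcal R$ be the set where it has rank $p$. On $\mathcal R$ put

$$J^+=J^T(JJ^T)^{-1},\qquad \lambda=-(J^+)^T\nabla\bar f,\qquad \psi_c=\bar f+\langle\lambda,\bar g\rangle+\tfrac c2\|\bar g\|^2 .$$

Assumption 1 of [12] says that $\mathcal R$ contains all zeros of $\bar g$.

**Definition 1:** The *modulus* $\operatorname{mod}(h)$ is the infimum of $\|J(z)^Tu\|$ over $\bar g(z)=0$ and $\|u\|=1$. We call $h$ *$\sigma$-regular* if $\|Dh(x)^Tu\|\ge\sigma\|u\|$ for all $x\in\mathbb R^n$ and all $u$ supported on $\{j: |h^j(x)|\le\sigma\}$. A *$\delta$-perturbation* of $h$ is a map $h+\varphi$, where $\varphi$ is continuously differentiable and $\|\varphi\|,\|D\varphi\|\le\delta$ on $\mathbb R^n$. ¤

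**Lemma 1:** If $n+1$ constraints satisfy $|h^j(x)|\le\varepsilon$ at a feasible point, then $\operatorname{mod}(h)\le2\sqrt\varepsilon$.

*Proof:* Some unit vector $u$ supported on these constraints has $Dh(x)^Tu=0$. Then $\|J^Tu\|^2=4\sum_j|h^j(x)|(u^j)^2\le4\varepsilon$. ¤

**Lemma 2:** Let $f,h$ be twice continuously differentiable, and let $h$ be $\sigma$-regular with $\sigma\le1/2$. Suppose that $\|Df\|,\|D^2f\|\le1$, $\|Dh\|\le2$ and $\|D^2h\|\le1/\sigma$. Let $\mathcal S=\{z:\|\bar g(z)\|_\infty\le\sigma/2\}$.

Then $\mathcal S\subset\mathcal R$ and $\operatorname{mod}(h)\ge\sigma^2/4$. For $c\ge\sigma^{-C}$, the function $\psi_c$ has no infeasible stationary point in $\mathcal S$, and is bounded below on $\mathcal S$ by the optimal value of (1).

*Proof:* Let $z\in\mathcal S$ and $\|u\|=1$. If $|h^j(x)|>\sigma$, then $(y^j)^2\ge\sigma/2$. If the part of $u$ on these indices has norm at least $\sigma/4$, the $y$-part of $J^Tu$ has norm at least $\sigma^2/4$. Otherwise its $x$-part has norm at least $0.9\sigma-\sigma/2$. Hence $\|J^+\|\le4/\sigma^2$, and differentiation gives $\|D\lambda\|\le\sigma^{-C}$.

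Since $\nabla\bar f+J^T\lambda\in\ker J$,

$$\langle J^+\bar g,\nabla\psi_c\rangle=c\|\bar g\|^2+\langle D\lambda\,J^+\bar g,\bar g\rangle\ge\|\bar g\|^2$$

for $c\ge\sigma^{-C}$. This excludes infeasible stationary points. It also shows that $\psi_c$ decreases along $\dot z=-J^+\bar g$. On such a curve $\bar g$ decays as $e^{-t}$, so the curve stays in $\mathcal S$ and converges to a feasible point, where $\psi_c=f$. ¤

## 3. The Example

Let $N=4^k$ with $k\ge3$. Take one variable $x^e$ for each edge of the complete graph on $N$ vertices, so that $n=\binom N2$. The fractional matching polytope is given by the $p=n+N$ constraints

$$a^e(x)=-x^e\le0,\qquad a^i(x)=d_i(x)-1\le0,\qquad\text{where } d_i(x)=\sum_{e\ni i}x^e. \tag{2}$$

At $x^e\equiv1/(2N)$ every constraint has slack at least $1/(2N)$, so Slater's condition holds with a polynomial margin. Put

$$\delta=N^{-4},\qquad \varepsilon_N=2^{5-k(k-1)}=n^{-\Theta(\log n)}.$$

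**Lemma 3:** Let $h=a+\varphi$ be a $\delta$-perturbation of (2). There exist a feasible point $\bar x$, a spanning forest with one root in each tree, and a tree $S$ of this forest having at least one edge, such that $|h^j(\bar x)|\le\varepsilon_N$ for all $j\in\mathcal C$. Here $\mathcal C$ consists of the edges outside the forest, the vertices that are not roots, and the root of $S$. In particular, $|\mathcal C|=n+1$.

*Proof:* The functions $w^e=-h^e(x)$ are global coordinates, and $x$ is a 2-Lipschitz function of $w$. In these coordinates the constraints read

$$w\ge0,\qquad d_i(w)\le b_i(w),\qquad\text{where } b_i=1-\varphi^i-\sum_{e\ni i}\varphi^e .$$

Each $b_i$ takes values in $[3/4,2]$ and is $2\sqrt N\delta$-Lipschitz.

A *state of scale $\rho$* consists of a rooted spanning forest and vectors $w,w^\circ$ supported on its edges, such that:

* $\|w-w^\circ\|_\infty\le\rho$, and $w^e\ge\rho/4$ on every forest edge;
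* the *residual* $b_i(w^\circ)-d_i(w)$ is nonnegative at the roots and zero elsewhere.

Let $M$ be the number of roots with residual at most $\rho$. The forest without edges, with $w=w^\circ=0$, is a state with $\rho=2$ and $M=N$. With $K=2^k$, we show how to pass from $(\rho,M)$ to a state of scale $2\rho/K$ whose count is at least $(M-K)/2$.

*Differencing.* Put $\beta=\rho/K$, and cut $(\beta,\rho]$ into $K-1$ intervals of length $\beta$. Pair roots whose residuals lie in the same interval, leaving at most one unpaired root in each. Join each pair by an edge whose weight is the smaller residual, and keep a vertex with the larger residual as root.

Call the new weights $w'$. All forest edges now have weight at least $\beta$, and at least $(M-K)/2$ roots have residual at most $\beta$.

*Updating the data.* Replace $w^\circ$ by $w'$. Since $\|w'-w^\circ\|\le\sqrt N\rho$, the vector $b$ changes in the $\ell_1$ norm by at most $2N^2\delta\rho\le\beta/4$. Working from the leaves inward, restore zero residuals off the roots. This changes each weight and each root residual by at most $\beta/4$.

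If a root residual has become negative, its tree has an edge, because $b_i>0$. Reduce one edge at that root by the deficit, and make its other end the root.

In all, each weight differs from $w'$ by at most $\beta/2$, and the trees counted above have residual at most $2\beta$. This is the required state.

After $k$ passes, $M+K\ge(N+K)/2^k=K+1$ and $\rho=2^{1-k(k-1)}$. Thus some tree $S$ has root residual at most $\rho$, and it has an edge since $\rho<3/4$.

Let $\bar w=(1-4\rho)w$. Then $\|\bar w-w^\circ\|\le9\sqrt N\rho$, so $|b_i(\bar w)-b_i(w^\circ)|\le\rho$. The true slack of vertex $i$ at $\bar w$ therefore equals its residual plus $4\rho\,d_i(w)$, up to an error of $\rho$. This is positive when $d_i(w)\ge1/2$, and the slack is obviously positive otherwise. For vertices in $\mathcal C$ it is at most $10\rho\le\varepsilon_N$. The edge constraints in $\mathcal C$ are exactly active. ¤

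Next we show that this near degeneracy affects the penalty function itself.

**Proposition 1:** Let $h$ be a $\delta$-perturbation of (2) satisfying Assumption 1 of [12]. There exist a linear cost $f$ with coefficients in $\{-2,-1,0,1\}$ and a point $z\in\mathcal R$ with $\|\bar g(z)\|\le4N^5\varepsilon_N$ such that

$$\psi_c(z)<\inf\{f(x)\mid h(x)\le0\}\qquad\text{whenever }0\le c<(4N^6\varepsilon_N)^{-1}. \tag{3}$$

*Proof:* For a vertex $i$ of $S$, let $B=\mathcal C\setminus\{i\}$. Solving from the leaves inward shows that $Da^B$ is invertible, and that the entries of its inverse are at most 2 in absolute value. The inverse thus has norm at most $N^2$. Consequently $h^B$ is a diffeomorphism of $\mathbb R^n$ with a $2N^2$-Lipschitz inverse. Let $x_i$ be its zero, and put $t_i=h^i(x_i)$.

Let $u$ equal $+1$ and $-1$ on the two colour classes of $S$ and zero on the other vertices, and put $u^{\{i,j\}}=u^i+u^j$ on edges. Then $u$ is supported on $\mathcal C$, $\|u\|\le2N$ and $Da^Tu=0$. Hence $\langle u,h\rangle$ is $2N\delta$-Lipschitz. For $i,j$ of opposite colours we have $\|x_i-x_j\|\le2N^2|t_j|$, so

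$$|t_i+t_j|\le4N^3\delta|t_j|\le|t_j|/2 .$$

If $x_i$ and $x_j$ were both feasible, this would force $t_i=t_j=0$. Then $n+1$ constraints would be active at a feasible point, contrary to the assumption.

So one of the two points, say $x'$ with index set $B$, is infeasible. Let $v=h^l(x')>0$ be its largest violation. Since $\|x'-\bar x\|\le2N^3\varepsilon_N$, we have $v\le2N^4\varepsilon_N$.

Let $f$ be the linear part of $-\sum_{j\in B\cup\{l\}}a^j$. For feasible $x$,

$$f(x)-f(x')\ge v+\|h^B(x)\|_1-N\delta\|x-x'\|\ge v, \tag{4}$$

because $\|x-x'\|\le2N^2\|h^B(x)\|$.

Define $z=(x',y)$ as follows. For $j\in B$ let $y^j=0$. For $j\notin B$ let $(y^j)^2=-h^j(x')$ if this is positive, and $(y^j)^2=v$ otherwise. Then $z\in\mathcal R$ and $\|\bar g(z)\|\le2Nv$.

The gradients indexed by $B$ span $\mathbb R^n$, so the least squares multiplier $\lambda(z)$ is supported on $B$, where $\bar g$ vanishes. Hence $\psi_c(z)\le f(x')+2cN^2v^2$. Together with (4), this gives (3). ¤

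**Theorem 1:** Let $h$ be any $N^{-4}$-perturbation of (2).

(i) $\operatorname{mod}(h)\le2\sqrt{\varepsilon_N}=n^{-\Omega(\log n)}$, and $h$ is not $\varepsilon_N$-regular.

(ii) If $h$ satisfies Assumption 1 of [12], there is a linear cost with coefficients at most 2 in absolute value for which $\psi_c$ falls below the optimal value unless $c\ge n^{\Omega(\log n)}$. This happens at a point with $\|\bar g\|\le n^{-\Omega(\log n)}$.

(iii) If $h-a$ is constant, then $\operatorname{mod}(h)\le4\sqrt N\,2^{-N/2}$.

*Proof:* Parts (i) and (ii) follow from Lemmas 1 and 3 and Proposition 1.

In (iii) the $b_i$ are constant. By the pigeonhole principle, two distinct sets of vertices have $b$-sums within $4N2^{-N}$ of each other. Removing their intersection leaves disjoint nonempty sets $P,P'$ with the same property.

Starting from $w=0$, repeatedly join an unsaturated vertex of $P$ to one of $P'$, with weight equal to the smaller slack, until one side is saturated. This uses at most $|P|+|P'|-1$ edges and leaves slack at most $4N2^{-N}$ on $P\cup P'$. Lemma 1 applies. ¤

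## 4. The Perturbation

We now show that a quasi-polynomial margin can always be reached. The first stage repeatedly halves the number of near dependencies among nearly active constraints, until at most one is left at each point. What remains is a problem about one scalar function, which the same halving argument solves.

**Definition 2:** The *$s$-corank* of a matrix $M$ is the number of eigenvalues of $MM^T$ below $s^2$. Equivalently, it is the largest dimension of a subspace on which $\|M^Tu\|<s\|u\|$ for $u\ne0$. ¤

**Lemma 4:** Let $1\le\kappa\le\nu$, $0<\eta<1$ and $\Gamma\ge\nu+d+2$. Let $S$ be the sum of a fixed $\nu\times d$ matrix and a standard Gaussian one. The probability that $\|S\|\le\Gamma$ and $S$ has $\Gamma\eta$-corank at least $\kappa$ is at most

$$\Gamma^{C\kappa(\nu+d)}\,\eta^{\kappa(d-\nu+\kappa)}.$$

If instead $\nu=d$ and the Gaussian matrix is standard in the space of symmetric matrices with the Frobenius norm, the bound holds with exponent $\kappa(\kappa+1)/2$ for $\eta$.

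*Proof:* By choosing a largest minor, any $\kappa$-dimensional subspace of $\mathbb R^\nu$ can be given a basis matrix $U$ that contains the $\kappa\times\kappa$ identity and has all entries in $[-1,1]$. Round the remaining entries towards zero to multiples of $\eta$. This leaves at most $2^\nu(3/\eta)^{\kappa(\nu-\kappa)}$ matrices.

On the stated event, one of them satisfies $\|S^TU\|\le2\Gamma^2\eta$. So does an orthonormal basis of its range, since $U^TU\ge I$. In coordinates extending that basis, this confines $\kappa d$ independent Gaussian variables to intervals of length $4\Gamma^2\eta$. In the symmetric case their number is $\kappa d-\binom\kappa2$. ¤

We shall use the familiar covering by shifted grids. Take the cubical grid of side $\ell$ and its translates by $\frac{i\ell}{n+1}(1,\dots,1)$, $i=1,\dots,n$. Moving the faces of a cube inward by $\ell/(6n+6)$ gives an open *cell*. Moving them inward by $\ell/(3n+3)$ gives its closed *core*.

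The cores cover $\mathbb R^n$, since each coordinate of a point rules out at most one of the $n+1$ grids. A set of diameter less than $\ell/(3n+3)$ meets at most $n+1$ cells. Each cell $Q$ supports a smooth product cutoff $\theta_Q$ that equals one near the core and satisfies $\|D^i\theta_Q\|\le(Cn^2/\ell)^i$ for $i\le4$.

Fix $\Theta\ge10(n+p)$. We treat two situations together. All functions in them are infinitely differentiable.

*Case I.* There is one map $G:\mathbb R^n\to\mathbb R^p$, one chart (the identity), and $W=\mathbb R^n$. A *pattern* is a pair $(A,B)$ with $A=\emptyset$ and $B\subset\{1,\dots,p\}$. Any smooth map may be added to $G$.

*Case II.* There are countably many charts $X_\alpha:V_\alpha\to\mathbb R^n$, defined on open cubes, with these properties.

* Each chart and its inverse are $\Theta$-Lipschitz, with second and third derivatives bounded by $\Theta$.
* A set of diameter at most $1/\Theta$ meets at most $\Theta$ of the $V_\alpha$.
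* Each image $X_\alpha(V_\alpha)$ contains the $1/\Theta$-neighbourhood of a set $W=W_\alpha$, and carries a function $F=F_\alpha$ whose gradient $G$ satisfies $\|G\|\le\Theta$.

A *pattern* is now a pair $(A,B)$ with $A\cup B=\{1,\dots,n\}$. The permitted changes are locally finite sums of elementary ones. An elementary change takes $\chi$ with compact support in $X_\alpha(V_\alpha)$ and adds $\pm\chi\circ X_\alpha\circ X_{\alpha'}^{-1}$ to every $F_{\alpha'}$. The signs are prescribed, with $+$ for $\alpha'=\alpha$.

In both cases, a pattern is *$r$-active* at $w$ if $|w^i|<r$ for $i\in A$ and $|G^i(w)|<r$ for $i\in B$. Its *matrix* is the block of $DG(w)$ with rows in $B$ and columns outside $A$.

**Definition 3:** Property $P(k,r,s)$, where $0<r\le s\le1/\Theta$, holds if in every chart $\|D^2G\|\le s/r$, and the matrix of every pattern that is $r$-active at a point of $W$ has $s$-corank less than $k$ there. ¤

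**Lemma 5:** Suppose that $\|DG\|\le\Theta$.

(i) Let $k\ge2$ in Case I and $k\ge1$ in Case II. If $P(2k,r,s)$ holds, a permitted change yields $P(k,r',s')$, with $s/2\ge s'\ge s\Theta^{-C}$ and $r'\ge rs\Theta^{-C}$.

(ii) If $P(1,r,s)$ holds in Case II, a permitted change ensures that $|F|\ge r'$ at all points of $W$ with an $r'$-active pattern. Here $r'\ge(rs/\Theta)^C$, and afterwards $\|D^2G\|\le1/r'$.

In both parts, $G$, $DG$ and (in Case II) $F$ change by at most $s$. In Case I the derivatives of the change up to order four are at most $(r')^{-3}$.

*Proof:* **Step 1: A random change.** Put

$$R=\frac r{10\Theta},\quad \ell=\Theta^{-6}R,\quad t=\Theta^{-C_1}s,\quad \eta=\Theta^{-C_2},\quad s'=\eta t,\quad r'=\eta t\ell .$$

We choose the absolute constant $C_1$ first and $C_2$ afterwards. Until $C_2$ is chosen, no constant $C$ depends on it.

In each chart, take the cells $Q$ of side $\ell$ whose cores meet $W$, and let $w_Q$ be their centres. For each such cell, draw an independent standard Gaussian pair $(\xi,H)$, conditioned on having Euclidean (Frobenius) norm at most $\Theta^2$. The conditioning at most doubles the probability of any event for that pair.

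In Case I, $\xi\in\mathbb R^p$, $H\in\mathbb R^{p\times n}$, and we add $t\theta_Q(\ell\xi+H(w-w_Q))$ to $G$. In Case II, $\xi\in\mathbb R^n$, $H$ is symmetric, and we use

$$\chi=t\theta_Q\big(\ell\langle\xi,w-w_Q\rangle+\tfrac12\langle w-w_Q,H(w-w_Q)\rangle\big).$$

In either case, the contribution of $Q$ to the new map $\tilde G$ on its own core is exactly $t(\ell\xi+H(w-w_Q))$. Bounded overlap and the chain rule give

$$\|D^i(\tilde G-G)\|\le\Theta^{C_0}t\ell^{1-i},\qquad i=0,1,2, \tag{5}$$

with $C_0$ independent of $C_1$. In Case I this also holds for $i=3,4$. In Case II, $F$ changes by at most $\Theta^{C_0}t\ell^2$. For large $C_1$ we obtain the size assertions of the lemma, and $\|D^2\tilde G\|\le s/\ell\le s'/r'$.

**Step 2: Reduction to one ball.** Let $E_Q$ be the event that, at some point of $W$ in the core of $Q$, some pattern is $r'$-active for $\tilde G$ and has $s'$-corank at least $k$. We must avoid every $E_Q$.

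Call two events neighbours if they involve a common random pair; each event is its own neighbour. By the local lemma [1], finitely many events can be avoided if, for each of them, the probabilities of its neighbours sum to at most $1/4$. Each $E_Q$ is an open condition on finitely many variables with compact ranges, so compactness extends this to the whole family.

In the $x$-space, the cells of the neighbours of one event lie in a set of diameter at most $5\Theta^2\ell$. They belong to at most $\Theta$ charts, and in each chart they lie in a ball $\mathcal B$ of radius $R$ about a point $w_0\in W$. It therefore suffices to prove

$$\sum_{Q\subset\mathcal B}\Pr(E_Q)\le\frac1{4\Theta}. \tag{6}$$

On $\mathcal B$ we have $\|D\tilde G-DG(w_0)\|\le s/5$. Also, a pattern that is $r'$-active for $\tilde G$ somewhere in $\mathcal B$ is $r$-active for $G$ at $w_0$.

**Step 3: Counting patterns and cells.** Fix a pattern that is $r$-active at $w_0$. Let its matrix there be $q\times m$, with $s$-corank $\nu<2k$, and put $d=m-q+\nu$. The singular value decomposition gives orthogonal splittings

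$$\mathbb R^q=Y_1\oplus Y_2,\qquad \mathbb R^m=Z_1\oplus Z_2,\qquad \dim Y_2=\nu,\quad \dim Z_2=d,$$

in which the matrix is block diagonal. The first block is square with singular values at least $s$, and the second has norm at most $s$. Write $\tilde G_1,\tilde G_2$ for the components of $\tilde G^B$ in $Y_1,Y_2$.

The union $(A_0,B_0)$ of all patterns that are $r$-active at $w_0$ is itself such a pattern, so $|A_0|+|B_0|<n+2k$. Since $|A|+|B|=n-m+q\ge n-d$, at most $\Theta^{2k+d}$ patterns have a given value of $d$.

For $\gamma>0$ consider

$$Z(\gamma)=\{w\in\mathcal B:\|w^A\|\le\gamma,\ \|\tilde G_1(w)\|\le\gamma\}.$$

The difference $\zeta=(\zeta^A,\zeta_1,\zeta_2)$ of two of its points satisfies $2\gamma\ge s\|\zeta_1\|-2\Theta\gamma-s\|\zeta\|/5$. Hence $\|\zeta\|\le5\Theta\gamma/s+\frac54\|\zeta_2\|$. Partitioning the $Z_2$-coordinate into pieces of diameter $\gamma/s$ gives the following fact, which holds for $G$ as well as for $\tilde G$.

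> (∗) $Z(\gamma)$ splits into at most $(1+4Rs/\gamma)^d$ parts. Each has diameter at most $7\Theta\gamma/s$, and $\tilde G_2$ varies on it by at most $7\Theta\gamma$.

Apply (∗) to $G$ with $\gamma=\Theta^{C_0+2}t\ell$. By (5), this set contains every point of $\mathcal B$ at which the pattern can become $r'$-active. Fix $C_1$ so large that the parts have diameter less than $\ell/(3n+3)$. Then the pattern can cause $E_Q$ in at most $\Theta^{C(d+1)}$ cells of $\mathcal B$.

**Step 4: One pattern in one cell.** Condition on the pairs of all other cells, and on all of $(\xi,H)$ except the component $\xi_2$ of $\xi$ in $Y_2$. In cases (b) and (c) below, also leave free the block $H_{22}:Z_2\to Y_2$.

The free variables do not affect $\tilde G_1$ on the core. Thus (∗), with $\gamma=\Theta r'$, gives at most $(\Theta^C/\eta)^d$ fixed test points in the core. If the pattern causes $E_Q$, then at one of these points

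$$\|\tilde G_2\|\le\Theta^3\eta t\ell, \tag{7}$$

and the matrix $M$ of the pattern has $\tau$-corank at least $k$, where $\tau=\Theta^3\eta t\le s/5$. Here we used $\|D^2\tilde G\|\le s/\ell$.

Whatever the value of $H$, (7) has probability at most $(\Theta^C\eta)^\nu$ over $\xi_2$. Multiplying by the number of test points gives

$$\Theta^{C(d+\nu)}\eta^{q-m}. \tag{8}$$

To use the corank, let $S=M_{22}-M_{21}M_{11}^{-1}M_{12}$. We have $\|M_{11}^{-1}\|\le5/(4s)$ and $\|M_{12}\|,\|M_{21}\|\le s/5$. Consequently $\|M^Tu\|<\tau\|u\|$ implies $\|u_2\|\ge\|u\|/2$ and $\|S^Tu_2\|<3\tau\|u_2\|$. So the $3\tau$-corank of $S$ is at least the $\tau$-corank of $M$.

Moreover $\|S\|\le2s$, and $S$ is a fixed matrix plus $tH_{22}$. Lemma 4 therefore applies to $S/t$ with $\Gamma=\Theta^C$, and its bound multiplies (8). If the required corank exceeds $\nu$, the event is empty. There are three cases.

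(a) Suppose $q-m\ge k/2$. Then $d\le\nu<2k$, and (8) alone is at most $(\Theta^C\eta^{1/2})^k$.

(b) Suppose $q-m<k/2$ in Case I. Put $d'=m-q+k>k/2$, so that $d<3d'$ and $\nu<4d'$. With $\kappa=k$, the total exponent of $\eta$ is $k-d'+kd'\ge kd'/2$, because $k\ge2$. The probability is at most $(\Theta^C\eta^{1/2})^{kd'}$.

(c) Suppose $q-m<k/2$ in Case II, where always $q\ge m$ and $d<2k$. Deleting $q-m$ rows leaves the pattern $(A,A^c)$, with corank at least $\kappa=\lceil k/2\rceil$. Carry out this step for that pattern instead. Its matrix is symmetric, so $Y_i=Z_i$, and the symmetric block $H_{22}$ indeed leaves $\tilde G_1$ unchanged. The probability is at most $(\Theta^C\eta^{1/8})^{k^2}$.

Given any constant $C'$, a sufficiently large $C_2$ makes all three bounds at most $\Theta^{-C'(d+k)}$. Summing over the patterns and cells counted in Step 3, and then over $d$, proves (6) and part (i).

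**Step 5: Part (ii).** Use $\chi=t\ell^2\xi\theta_Q$, with $\xi$ uniform on $[-1,1]$, and put $r'=\eta st\ell^2$. Let $E_Q$ be the event that some point of $W$ in the core has an $r'$-active pattern and satisfies $|\tilde F|<r'$. The estimates of Steps 1–3 remain valid.

Now $\nu=0$, which forces $q=m$ and $d=0$. Thus at most one pattern and $n+1$ cells matter in $\mathcal B$. On the core of $Q$, its variable $\xi$ does not affect $\tilde G$. By (∗), the points of the core where the pattern is $r'$-active form a set of diameter at most $7\Theta^2r'/s$, on which $\tilde F$ varies by at most $14\Theta^3r'/s$. Hence $\Pr(E_Q)\le\Theta^C\eta$, and (6) follows. ¤

**Theorem 2:** Let $h:\mathbb R^n\to\mathbb R^p$ be twice continuously differentiable, with $\|Dh\|,\|D^2h\|\le1$, and let $0<\delta\le1$. Then $h$ has an infinitely differentiable $\delta$-perturbation $\tilde h$ that is $\sigma$-regular and satisfies $\|D^2\tilde h\|,\|D^3\tilde h\|\le1/\sigma$, where

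$$\sigma=\Big(\frac{\delta}{2np}\Big)^{C\log^2(2n)\,\log^2(2p)}. \tag{9}$$

*Proof:* **Step 1: Corank at most one.** Convolution with a narrow Gaussian is a $\delta/4$-perturbation. It preserves the hypotheses and bounds the third and fourth derivatives by $(2n/\delta)^C$.

Apply Case I with $\Theta=(2np/\delta)^C$ and $r=s=1/\Theta$. Property $P(k,r,s)$ is trivial for $k>p$. After $O(\log2p)$ applications of Lemma 5(i), with total change at most $2/\Theta$, we reach $k=2$.

Continue to call the map $h$. There is a number $\Omega$ with $\Theta\le\Omega\le\Theta^{C\log^2(2p)}$ such that, at every point, the gradients of the constraints with $|h^j|<1/\Omega$ have $(1/\Omega)$-corank at most one. Also $\|Dh\|\le2$, and the derivatives of orders two to four are at most $\Omega^C$.

Let $\Lambda(x)=[\,Dh(x),\ \operatorname{diag}(\tanh h^j(x))\,]$ and $\mu=1/(10\Omega^2)$. Suppose that $\|u\|=1$ and $\|\Lambda^Tu\|<\mu$. The part of $u$ on the indices with $|h^j|\ge1/\Omega$ has norm at most $2\mu\Omega$. The remaining part $u'$ is therefore nonzero and satisfies $\|Dh^Tu'\|<\|u'\|/\Omega$. Hence $\Lambda$ has $\mu$-corank at most one everywhere.

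Let $s_1(x)$ be the least singular value of $\Lambda(x)$. Where $s_1<\mu/2$, the corresponding unit left singular vector $e(x)$ is smooth up to sign. By the resolvent formula for its spectral projection, its derivatives up to order three are at most $\Omega^C$. From now on $e$ and $s_1$ are held fixed.

**Step 2: Charts.** Let $\beta=\Omega^{-C_3}$, with $C_3$ a large absolute constant. Let the $V_\alpha$ be the cells of side $\beta$ whose cores contain a point $x_\alpha$ with $s_1(x_\alpha)\le\beta$.

On $V_\alpha$ we have $s_1<\mu/2$, so we may fix a sign for $e$ there. Choose $l$ with $|e^l(x_\alpha)|\ge p^{-1/2}$. Then $|e^l|\ge\frac12p^{-1/2}$ on $V_\alpha$. The set $T=\{j:|h^j(x_\alpha)|\le\sqrt\beta\}$ contains $l$, and every $u$ supported on $T$ satisfies

$$\|Dh(x_\alpha)^Tu\|\ge\mu\operatorname{dist}(u,\mathbb Re(x_\alpha))-\sqrt\beta\,\|u\|. \tag{10}$$

Define $F$ and $X^j$ on $V_\alpha$ by

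$$h^l=e^lF,\qquad h^j=X^j+e^jF\quad(j\in T\setminus\{l\}). \tag{11}$$

At $x_\alpha$, a combination $\sum_jv_j\nabla X^j$ equals $Dh^Tu$, up to an error of $\Omega^C\beta\|v\|$. Here $u$ extends $v$ by the entry $u^l=-\sum_jv_je^j/e^l$, and so is orthogonal to $e$. By (10), the gradients of the $X^j$ are independent, with least singular value at least $\mu/2$.

Complete the $X^j$ to a map $X_\alpha$ into $\mathbb R^n$, using affine functions whose gradients form an orthonormal basis of the orthogonal complement. The derivatives of $X_\alpha$ of orders one to three are at most $\Omega^C$, with $C$ independent of $C_3$. For large $C_3$, the derivative $DX_\alpha$ therefore varies by less than $\mu/4$ on $V_\alpha$, and $X_\alpha$ is a chart.

Let $W_\alpha$ be the image of the core, and let $F_\alpha=F\circ X_\alpha^{-1}$. By the inverse function theorem we are in Case II, with a new constant $\Theta=\Omega^C$, and with $\|G\|,\|DG\|,\|D^2G\|\le\Theta/2$.

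Adding $(\chi\circ X_\alpha)e$ to $h$ leaves the functions $X^j$ in (11) unchanged in every chart, and changes each $F$ by $\pm\chi\circ X_\alpha$. Thus every permitted change comes from a change of $h$.

**Step 3: Corank zero.** Start with $s=\Theta^{-C}$, $r=s/\Theta$ and $k$ the least power of two above $n$. Apply Lemma 5(i) until $k=1$, and then apply Lemma 5(ii).

The sizes of the changes decrease geometrically. For a suitable initial $s$, the resulting map $\tilde h$ differs from $h$ by at most $\beta/10$ in value and first derivative. It is therefore a $\delta$-perturbation of the original map. The final tolerance $r$ is at least $\Theta^{-C\log^2(2n)}$.

Put $\sigma=r\Theta^{-C_4}$, with $C_4$ large. This number is at least (9), and the bounds on the second and third derivatives follow from Lemma 5. It remains to show that $\tilde h$ is $\sigma$-regular.

Fix $x$, and let $I=\{j:|\tilde h^j(x)|\le\sigma\}$. If $s_1(x)>\beta$, the gradients indexed by $I$ are independent with least singular value at least $\beta/2-\sigma\ge\sigma$.

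Otherwise $x$ lies in the core of some $V_\alpha$, and $I\subset T$. Suppose first that $l\notin I$. A unit vector supported on $I$ is at distance at least $p^{-1/2}$ from $\mathbb Re(x_\alpha)$, so (10) gives the lower bound $\mu/(2\sqrt p)\ge\sigma$.

Suppose finally that $l\in I$, and put $A=I\setminus\{l\}$. By (11), the modified $F$ and the $X^j$ with $j\in A$ are at most $3\sqrt p\,\sigma<r$ in absolute value at $x$. By Lemma 5(ii), the pattern $(A,A^c)$ is not $r$-active. So some partial derivative of $F_\alpha$ in a coordinate outside $A$ has absolute value at least $r$.

The gradients of $(X^A,F)$ are consequently independent, with least singular value at least $r\Theta^{-C}$. By (11), $D\tilde h^I$ is obtained from them by a matrix whose inverse has norm at most $\Theta$, followed by the addition of $F\,De^I$, of norm at most $\Theta^C\sigma$. For large $C_4$, its least singular value is at least $\sigma$. ¤

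Since $\sigma$-regularity does not refer to the signs of the $h^j$, Theorem 2 applies equally when some constraints are equalities.

## Conclusion

The regularity assumption of [12] is generic, but small perturbations of the constraints cannot in general secure it with polynomial constants. Consider systems with first and second derivatives bounded by one, with $p\le2n$ and $\delta=n^{-3}$. Theorem 2, and Lemma 3 applied to (2) divided by $N$, place the best guaranteed margin between

$$\exp(-O(\log^5n))\qquad\text{and}\qquad\exp(-\Omega(\log^2n)),$$

the latter along the dimensions used in Section 3. Correspondingly, a superpolynomial penalty coefficient can be unavoidable, by Proposition 1. After the perturbation of Theorem 2, a quasi-polynomial one suffices near the feasible set for costs with bounded first and second derivatives, by Lemma 2.

We have not closed the gap between the two exponents. Theorem 2 is an existence result: it supplies no efficient construction, and it preserves neither convexity nor second derivatives. We also do not know whether affine perturbations of linear constraints can always reach a quasi-polynomial margin.
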